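# Fundamental Limits of Per-Link Service Regularity at a Given Load in Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming applications need evenly spaced service, and spare capacity should make such service easier to provide. We ask how much regularity a given amount of spare capacity guarantees to every link, in the worst case over conflict graphs, when the scheduler knows the arrival rates. We measure irregularity by the *jitter*, the squared coefficient of variation of the inter-service time.

For non-fading unit-rate networks with $L$ links at load $\rho$, the worst-case jitter is $\rho^2\exp(-\Theta(1+1/(\rho\log L)))$ when $\rho\ge C/\log^2L$, where $C$ is an absolute constant. It is zero when $\rho\le 1/(64\log^2L)$. Hence perfect periodicity costs a factor $\Theta(\log^2L)$ in throughput in the worst case. When the network size is unrestricted and individual rates tend to zero, we identify the worst-case jitter exactly: it is the least jitter of a subset of a Poisson process that keeps at least a fraction $\rho$ of the points. With i.i.d. fading and causal scheduling, the worst-case value is $\rho^2$.

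## I. Introduction

Real-time traffic is sensitive to the spacing of service as well as to its rate. Queue-length-based scheduling [2] achieves every supportable rate, but it is not designed to control spacing. Li, Li and Eryilmaz [1] proposed to measure the regularity of a link by the normalized second moment of its inter-service time. They related it to the time-since-last-service (TSLS), and designed a throughput-optimal policy with a guarantee on a weighted sum of mean TSLS values.

Several related guarantees are known. The delay of that policy in heavy traffic is studied in [3]. Mean TSLS is essentially the age of information, for which stationary randomized scheduling is within a factor two of optimal under general interference [4]. Evenly spaced schedules have been designed for a single resource [5] and for switches [6]. For conflict graphs, [7] gives perfectly periodic schedules whose periods depend on degrees or colors, and [9] uses bounds on inter-service times to meet deadlines. For general independence systems on $L$ elements, [8] shows that keeping every inter-service time below the reciprocal of its rate costs a factor $\Theta(\log L)$ in the worst case.

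However, these results do not determine how small the per-link measure of [1] can be made. Mean TSLS and maximum inter-service time can only improve when a link receives extra service. The normalized second moment behaves differently: a link can improve it by declining badly timed opportunities, if it has capacity to spare. This leads to our question: *at load $\rho$, how regular can the service of every link be made, whatever the interference pattern?* Our contributions are as follows.

- We give three scheduling algorithms for known arrival rates (cf. Section III). The simplest guarantees jitter at most $\rho^2$, which is worst-case optimal for causal policies under i.i.d. fading.

- For non-fading unit-rate networks with $L$ links whose rates differ by less than a factor $2^K$, put $k=\min\{K,\log L\}$. We show that the worst-case jitter vanishes below a load of order $1/(k\log L)$. Above a constant multiple of that load it equals $\rho^2\exp(-\Theta(1+1/(\rho k)))$ (cf. Section IV).

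- For such networks with unrestricted $L$ and $K$ and vanishing individual rates, we show that the worst-case jitter equals the value $V(\rho)$ of a thinning problem for the Poisson process (cf. Section IV). Thus, in this limit, deterministic interference is exactly as harmful as a memoryless channel whose future is known.

The closest earlier work is [1] for the metric and [8] for the worst-case viewpoint. We borrow several ideas: (1) waiting before accepting an opportunity is familiar from age minimization [10]; (2) covering links by sampled schedules is the usual rounding of fractional covers, cf. [11]; (3) our hard networks are of Kneser type [12], and links labeled by sets also appear in [8]; (4) our search for a good time scale resembles the entropy decrement argument [13]. The main new step is to show that no schedule can be repetitive at many time scales at once, and to turn this into sharp jitter bounds.

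## II. System Model

We consider $L$ links in slotted time. The feasible schedules are the independent sets of a conflict graph $G$. Except in Section III-A, channels are non-fading with unit rate, so the capacity region $\mathcal R$ is the convex hull of the feasible schedules. A vector $\boldsymbol\lambda$ of positive arrival rates has *load at most* $\rho\in(0,1]$ if $\boldsymbol\lambda\in\rho\mathcal R$. We write $\log$ for $\log_2$.

A *policy* is a stationary random sequence $(S[t])_{t\in\mathbb Z}$ of feasible schedules. This covers the steady state of every stable Markovian scheduler, including that of [1], and every periodic schedule with a uniform random shift. The policy *supports* $\boldsymbol\lambda$ if $\mu_l\triangleq\Pr\{l\in S[0]\}\ge\lambda_l$ for all $l$.

The TSLS of link $l$ is $T_l[t]=t-\tau-1$, where $\tau<t$ is its last service slot. Let $\Pr^0$ and $\mathbb E^0$ denote conditioning on a service in slot $0$, and let $I_l$ be the time to the next service. If $\mathbb E[T_l]<\infty$, the identity $\Pr\{T_l=i\}=\mu_l\Pr^0\{I_l>i\}$ gives $\mathbb E^0[I_l]=1/\mu_l$. As in [1, Lemma 1], it also gives

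$$J_l\triangleq\frac{\operatorname{Var}^0(I_l)}{(\mathbb E^0[I_l])^2}=\mu_l\,(2\mathbb E[T_l]+1)-1. \tag{1}$$

We call $J_l$ the *jitter*, and set $J_l=\infty$ if $\mathbb E[T_l]=\infty$. The regularity measure of [1] is $1+J_l$. A schedule is *perfectly periodic* if the service slots of each link form one arithmetic progression. All its jitters are then zero.

Let $J^*(G,\boldsymbol\lambda)$ be the infimum of $\max_lJ_l$ over supporting policies. For $L\ge2$ and $K\in\{1,2,\dots,\infty\}$, define

$$\mathcal J(\rho,L,K)\triangleq\sup\left\{J^*(G,\boldsymbol\lambda):\ G\text{ has at most }L\text{ links},\ \boldsymbol\lambda\in\rho\mathcal R,\ \lambda_{\max}<2^K\lambda_{\min}\right\}.$$

Throughout, $k\triangleq\min\{K,\log L\}$. The next lemma connects this formulation to queue stability.

**Lemma 1.** *Suppose a policy supports $\boldsymbol\lambda$ with finite jitters $J_l$, and let $\varepsilon>0$. For bounded i.i.d. arrivals with rates $\lambda'_l<\lambda_l$, some finite-state Markovian scheduler makes all queues strongly stable and has jitters at most $J_l+\varepsilon$.*

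*Proof.* Use i.i.d. frames, each consisting of a copy of $S[1],\dots,S[M]$ followed by $L$ slots that serve the links one at a time. As $M\to\infty$, the service rates tend to $\mu_l$. The mean TSLS is at most $\mathbb E[T_l]+L\Pr\{T_l\ge t-1\}$ in slot $t\le M$ of a frame, and at most $\mathbb E[T_l]+2L$ in the last $L$ slots. Its average is therefore at most $\mathbb E[T_l]+O(1/M)$, and (1) bounds the jitter. For large $M$, a long queue has bounded increments with negative mean over each frame, so the usual quadratic drift argument gives strong stability. ∎

## III. Algorithm Design for Low Jitter

In this section we first describe a waiting rule and show that fading leaves no room to improve it in the worst case. We then give two algorithms that exploit the predictability of non-fading channels.

### A. The Waiting Rule and Fading Channels

Suppose a link has an opportunity in each slot independently with probability $q$.

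**Definition 1 (Waiting Rule with mean $d\ge1/q$).** After each service, ignore $W$ slots and then take the next opportunity. Here $W$ is drawn afresh from the two integers nearest to $d-1/q$, with mean $d-1/q$.

The inter-service time has mean $d$ and variance at most

$$\frac{1-q}{q^2}+\frac14\le\frac{1}{q^2}. \tag{2}$$

Now consider the fading model of [1]. The channel rate vectors $(C_l[t])_l$ are i.i.d. over time, and a link is served when it is scheduled and $C_l[t]>0$. A policy supports $\boldsymbol\lambda$ if $\mathbb E[C_l[0]\mathbf 1\{l\in S[0]\}]\ge\lambda_l$ for all $l$. The region $\mathcal R$ consists of the throughputs of randomized rules that see only the current channel state. A policy is *causal* if each channel state is independent of all earlier channel states and decisions.

**Proposition 1.** *Under i.i.d. fading, every $\boldsymbol\lambda\in\rho\mathcal R$ is supported by a causal policy with $J_l\le\rho^2$ for all $l$. No smaller bound holds for all fading networks.*

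*Proof.* Take a randomized rule with throughput $\boldsymbol\lambda/\rho$. It offers service to link $l$ independently in each slot, with some probability $q_l$. Apply the Waiting Rule with $d=1/(\rho q_l)$. The link is then ready with probability $\rho$, independently of the current slot, so its throughput is $\lambda_l$. By (2), $J_l\le\rho^2$.

Conversely, take one ON-OFF link with ON probability $p$ and $\lambda=\rho p$. Causality gives $\Pr^0\{I=i\mid I\ge i\}\le p$. Let $I'$ be an independent copy of $I$. Given $I\ge I'$, the difference $I-I'$ stochastically dominates a geometric variable on $\{0,1,\dots\}$ with parameter $p$. Hence

$$\operatorname{Var}^0(I)=\mathbb E^0[(I-I')^2;\,I\ge I']\ge\frac12\cdot\frac{(1-p)(2-p)}{p^2}.$$

Thus $J\ge\rho^2(1-p)(1-p/2)$, and we let $p\to0$. ∎

### B. The Periodic Table Algorithm

Put $q_l=\frac12(\lambda_l/\rho+1/L)$. This vector lies in $\mathcal R$, so some random feasible schedule $Y$ has $\Pr\{l\in Y\}=q_l$. Let *class* $i$ consist of the links with $2^{-i}\le q_l<2^{1-i}$. Since $q_{\max}/q_{\min}\le\min\{2^K,2L\}$, the number $\kappa$ of nonempty classes satisfies $\kappa\le k+3\le4k$. Let $\theta=\lfloor1/(8\kappa\rho)\rfloor$, and suppose $\theta\ge1$.

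**Definition 2 (Periodic Table Algorithm).** For each nonempty class $i$, draw once a table of $\theta2^i$ independent copies of $Y$.

- Even slots are given to the classes in rotation, and each class cycles through its table. A link is served at the first entry of its class table that contains it, and at no other entry.
- Each odd slot uses a fresh copy of $Y$. A class-$i$ link that is absent from its table uses these opportunities under the Waiting Rule, with a mean of $\kappa\theta2^i$ odd slots.

### C. The Look-Ahead Algorithm

Without fading, the scheduler can draw its opportunities in advance and choose among them. Let $\Pi$ be a unit-rate Poisson process on $\mathbb R$. A *thinning* is a point process $\Gamma\subseteq\Pi$ that is jointly stationary with $\Pi$. It may depend on all of $\Pi$ and on extra randomness.

The *age* of $\Gamma$ at a given time is the distance back to its last point. Let $F(r)$ be the infimum of twice the mean age over thinnings of intensity $r\in(0,1]$. Twice the mean age equals the expected sum of squared gaps per unit length. Hence

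$$V(\rho)\triangleq\inf_{\rho\le r\le1}\big(rF(r)-1\big)$$

is the least jitter of a thinning that keeps at least a fraction $\rho$ of the points.

**Lemma 2.** *The function $F$ is convex, continuous and nonincreasing, with $F(1)=2$. The function $V$ is continuous, and*

$$\max\Big\{2\rho-1,\ \frac{\rho^2}{2\pi e}\Big\}\le V(\rho)\le\rho^2 .$$

*The last inequality is strict for $\rho<1$.*

*Proof.* See Appendix A. ∎

**Definition 3 (Look-Ahead Algorithm).** Put $p_l=\lambda_l/\rho$, and draw i.i.d. feasible schedules $Y[t]$ with $\Pr\{l\in Y[t]\}=p_l$. If $\rho+p_l/2\ge1$, serve $l$ whenever $l\in Y[t]$. Otherwise, proceed as follows.

1. Generate a Poisson process of rate $p_l$ that has points in $[t,t+1)$ only if $l\in Y[t]$. This is possible because $1-e^{-p_l}\le p_l$.
2. Apply a rescaled thinning, of relative intensity $r\ge\rho+p_l/2$, that attains $V(\rho+p_l/2)$ to within $p_l$.
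3. Serve $l$ in the slots that contain a retained point.

## IV. Service Regularity Performance Analysis

We first derive lower bounds that hold for all policies in suitable non-fading networks. We then show that the algorithms of Section III match them.

### A. Lower Bound Analysis

Fix a large $n$ and put $s=2n^{0.2}$. In a *set network*, each link is labeled by a nonempty set $A$ of at most $s$ *symbols* from $\{1,\dots,n\}$. Two links conflict when their labels are disjoint. A schedule is a *star* if all its labels share a symbol. Scheduling all links that contain a uniformly random symbol shows that rates $\lambda_A\le\rho|A|/n$ have load at most $\rho$.

A *scale* is a power of two $p\in[n^{-0.9},n^{-0.8}]$. For large $n$ there are at least $0.09\log n$ scales. Under $\Pr_p$, the set $A$ contains each symbol independently with probability $p$.

The following standard observation shows that schedules other than stars serve few links.

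**Lemma 3.** *For each feasible schedule that is not a star, there are at most $s^2$ pairs of distinct symbols such that every label in the schedule contains one of these pairs.*

*Proof.* Fix a label $A_0$ in the schedule. For each $y\in A_0$, choose a label $A_y$ in the schedule with $y\notin A_y$. Any label in the schedule contains some $y\in A_0$, and then also some $z\in A_y$. ∎

Given a policy, let $X[t]$ be the least common symbol of $S[t]$ if it is a star, and let $X[t]=1$ otherwise. The sequence $X$ is stationary. In a star slot, link $A$ can be served only if $X[t]\in A$.

Our key lemma says that $X$ has few repetitions at most time scales. For powers of two $\ell\ge1$ and $b\ge2$, divide the slots of $[0,b\ell)$ into $b$ *blocks* of length $\ell$. Let $U(\ell,b,M)$ be the set of symbols that occur at least $M$ times in each of two or more blocks.

**Lemma 4.** *For every stationary sequence $X$ of symbols and every integer $M\ge1$,*

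$$\sum_{\ell=1,2,4,\dots}\frac{\mathbb E|U(\ell,b,M)|}{\ell}\le\frac{b\log b}{M}.$$

*Proof.* Let $N_y(B)$ count the occurrences of $y$ in the interval $B$, and put

$$\Psi(\ell)=\frac1\ell\,\mathbb E\sum_y\min\{N_y([0,\ell)),M\}\in[0,1].$$

For each $y$, the quantity $\sum_{\text{blocks }B}\min\{N_y(B),M\}-\min\{N_y([0,b\ell)),M\}$ is nonnegative. It is at least $M$ if $y\in U(\ell,b,M)$. By stationarity,

$$M\,\mathbb E|U(\ell,b,M)|\le b\ell\,\big(\Psi(\ell)-\Psi(b\ell)\big).$$

The differences $\Psi(\ell)-\Psi(b\ell)$ telescope to at most $\log b$. ∎

These lemmas yield one lower bound for each network size and one in the limit.

**Proposition 2.** *There is an absolute constant $C$ such that, whenever $C/(k\log L)\le\rho\le1$,*

$$\mathcal J(\rho,L,K)\ge C^{-1}\rho^2\exp\Big(-\frac{C}{\rho k}\Big).$$

*Proof.* See Appendix B. ∎

**Proposition 3.** *Fix $\rho\in(0,1]$. Consider the set network with one link for each nonempty set $A$ of size at most $s$, and rates $\lambda_A=\rho|A|/n$. Then $J^*\ge V(\rho)-o(1)$ as $n\to\infty$.*

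*Proof.* See Appendix C. ∎

### B. Upper Bound Analysis

**Proposition 4.** *For all $\rho\in(0,1]$,*

$$\mathcal J(\rho,L,K)\le256\,\rho^2\exp\Big(-\frac1{64\rho k}\Big).$$

*If $\rho\le1/(64k\log L)$, every instance in the definition of $\mathcal J$ is supported by a perfectly periodic schedule.*

*Proof.* If $\theta=0$, then $\rho>1/(32k)$, and Proposition 1 gives the bound. Otherwise $\theta\ge1/(16\kappa\rho)\ge1/(64k\rho)$, and we use the Periodic Table Algorithm in steady state.

Whatever the tables are, a class-$i$ link has mean inter-service time

$$2\kappa\theta2^i<4\kappa\theta/q_l\le8\kappa\theta\rho/\lambda_l\le1/\lambda_l .$$

So $\boldsymbol\lambda$ is supported. Since the service rate does not depend on the tables, (1) shows that $J_l$ is the average of the jitter given the tables.

A link that appears in its table has jitter zero. It is absent with probability at most $(1-2^{-i})^{\theta2^i}\le e^{-\theta}$. In that case (2) bounds its jitter by $(q_l\kappa\theta2^i)^{-2}\le(\kappa\theta)^{-2}\le256\rho^2$. This proves the first claim.

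If $\rho\le1/(64k\log L)$, then $\theta\ge\log L$, so $Le^{-\theta}<1$. For some choice of tables, every link therefore appears in its own table. ∎

**Proposition 5.** *The Look-Ahead Algorithm supports $\boldsymbol\lambda$, with $J_l\le V(\min\{1,\rho+p_l/2\})+2p_l$.*

*Proof.* Write $p=p_l$. If all opportunities are used, then $\mu_l=p$ and $J_l=1-p\le V(1)$.

Otherwise, the mean number of Poisson points in a slot beyond the first is $p-1+e^{-p}\le p^2/2$. Hence $\rho p\le rp-p^2/2\le\mu_l\le rp$. Moreover, $T_l[t]$ is at most the age of the thinned process at time $t$. Let $\Phi$ be twice the mean age before rescaling. Then (1) gives

$$J_l\le rp\,(\Phi/p+1)-1\le(r\Phi-1)+p\le V(\rho+p/2)+2p. \qquad ∎$$

Propositions 2–5 and the continuity of $V$ give our main result.

**Theorem 1.** *For non-fading unit-rate networks, the following hold, with absolute implied constants.*

*(a) If $\rho\le1/(64k\log L)$, then $\mathcal J(\rho,L,K)=0$. If $C/(k\log L)\le\rho\le1$, then*

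$$\mathcal J(\rho,L,K)=\rho^2\exp\Big(-\Theta\Big(1+\frac1{\rho k}\Big)\Big),$$

*in the sense of the two-sided bounds of Propositions 2 and 4.*

*(b) For every $\rho\in(0,1]$,*

$$\lim_{\delta\downarrow0}\ \sup\{J^*(G,\boldsymbol\lambda):\ G\text{ finite},\ \boldsymbol\lambda\in\rho\mathcal R,\ \lambda_{\max}\le\delta\}=V(\rho).$$

We note three consequences.

First, unequal rates are the main source of jitter at light load. With equal rates, the worst case over networks of all sizes is $e^{-\Theta(1/\rho)}$ as $\rho\to0$. With unrestricted rates it is $\Theta(\rho^2)$, and $2^{O(1/\rho)}$ links suffice to force this.

Second, with unrestricted rates, the largest load that always permits perfect periodicity is $\Theta(1/\log^2L)$. Keeping every inter-service time at most $1/\lambda_l$ is already possible at load $\Theta(1/\log L)$ [8]. Equal spacing thus costs a second logarithmic factor.

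Third, $V(\rho)\to1$ as $\rho\to1$. Near capacity, no policy can guarantee every link a normalized second moment appreciably below $2$, the value attained by independent random scheduling.

## V. Conclusion

We studied how much per-link regularity can be guaranteed at a given load. Without fading, we found the worst-case dependence on load, network size and rate spread up to constants in the prefactor, the exponent and the threshold. We also identified the small-rate limit exactly as a Poisson thinning problem.

The results have limitations. Our algorithms use the arrival rates and a decomposition of them into schedules. We do not claim that the hard conflict graphs arise from geometric interference. We also have no closed form for $V(\rho)$ when $\rho<1$.

## Appendix A: Proof of Lemma 2

Mixing two thinnings mixes their intensities and mean ages, so $F$ is convex. The age of a thinning is at least that of $\Pi$, so $F\ge2$.

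Consider the thinning that ignores a time $1/r-1$ after each retained point and then keeps the next point. Its gaps have mean $1/r$ and variance $1$, so $F(r)\le r+1/r$. These facts give the stated properties of $F$, the continuity of $V$, and $2\rho-1\le V(\rho)\le\rho^2$.

For strictness, take this thinning with $r=\rho<1$. Call a retained point $z$ *improvable* if $\Pi$ has a point $z+u$ with $0<u<I^+-I^-$, where $I^-$ and $I^+$ are the gaps before and after $z$. Improvable points have positive intensity. Toss a fair coin at each retained point. Move each improvable point to such a $z+u$ if it shows heads and both its neighbors show tails. The intensity is unchanged, and each move lowers the sum of squared gaps by $2u(I^+-I^--u)>0$.

Finally, let a thinning have intensity $r$ and gap variance $\sigma^2<\infty$. Let

$$Z_m=\sum\exp\Big(-\pi e\sum_{i=1}^m(z_i-z_{i-1}-1/r)^2\Big),$$

where the outer sum is over points $z_0<\dots<z_m$ of $\Pi$ with $z_0\in[0,1]$. The expectation of such a sum over distinct Poisson points is the corresponding Lebesgue integral, so $\mathbb E[Z_m]\le e^{-m/2}$. Keeping only runs of consecutive retained points and applying Jensen's inequality gives $\mathbb E[Z_m]\ge r\exp(-\pi e\,m\sigma^2)$. Letting $m\to\infty$ yields $\sigma^2\ge1/(2\pi e)$. The jitter $r^2\sigma^2$ is therefore at least $\rho^2/(2\pi e)$ when $r\ge\rho$. ∎

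## Appendix B: Proof of Proposition 2

The hypothesis implies $\log^2L\ge C$. By taking $C$ large, we may assume that $L$ is large and $\rho\ge1/\log^2L$.

Put $n=\lfloor L^{1/4}\rfloor$. Let $k'$ be the smaller of $K$ and the number of scales, so that $k'\ge k/50$. Fix $k'$ consecutive scales. For each such scale $p$, put

$$\eta=2^{-14}/p,\qquad D=\frac{2}{\rho p},\qquad m=2\lceil\log(2D/\eta)\rceil,\qquad H=\lceil3mD\rceil .$$

Then $\eta$ is a large power of two, $D/\eta=2^{15}/\rho$, $m=O(\log\log L)$ and $H\le n$.

A *track* with step $d\in[\eta,D]$ is a sequence of slots $1\le t_1<\dots<t_m$ such that

$$t_1\le2d,\qquad t_{i+1}-t_i\ge d/2\ \ (i<m),\qquad\sum_{i<j}|t_{i+1}-t_i-d|\le j\eta\ \ (j\le m). \tag{3}$$

These conditions imply $t_j\le3jd\le H$. A set of slots is *regular* if it meets $[1,2\eta]$ or contains a track. A set $A$ of symbols *fits* a sequence $x$ if $\{t:x[t]\in A\}$ is regular. This depends only on $x[1],\dots,x[H]$.

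**Step 1: Small jitter produces regular sets.** We claim that a link with mean inter-service time $d\le D$ and jitter $J<\infty$ satisfies

$$\Pr\{\text{its service slots are not regular}\}\le34J(D/\eta)^2. \tag{4}$$

Let $\tau_0\le0<\tau_1<\tau_2<\cdots$ be consecutive service slots, and put $I_i=\tau_{i+1}-\tau_i$. Under $\Pr^0$ the gaps are stationary. Their unconditioned law has density $I_0/d$ with respect to their law under $\Pr^0$ [14]. Since $I\le2(I-d)^2/d$ for $I>2d$, we get $\Pr\{I_0>2d\}\le2J$. This proves (4) when $d<\eta$.

Let $d\ge\eta$. The maximal ergodic inequality [16] states that the supremum of the running averages of a nonnegative stationary sequence exceeds $a$ with probability at most its mean divided by $a$. Apply it to $(I_i-d)^2$ with $a=\eta^2/16$. The density above is at most $2$ on $\{I_0\le2d\}$. By the Cauchy–Schwarz inequality, outside an event of probability at most $2J+32Jd^2/\eta^2$, we therefore have

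$$\tau_1\le2d\qquad\text{and}\qquad\sum_{i=1}^u|I_i-d|\le u\eta/4\quad\text{for all }u\ge1.$$

Call a gap *short* if it is less than $d/2$. A short gap has $|I_i-d|>\eta/2$, so at most half of $I_1,\dots,I_u$ are short. Let $t_1=\tau_1$, and let $t_2,t_3,\dots$ be the right endpoints of the subsequent gaps that are not short. If $t_j=\tau_{u+1}$, then $u\le2(j-1)$. Short gaps satisfy $I_i\le|I_i-d|$, so

$$\sum_{i<j}|t_{i+1}-t_i-d|\le\sum_{i=1}^u|I_i-d|\le j\eta .$$

Thus $t_1,\dots,t_m$ is a track, and (4) follows.

**Step 2: At some scale, many sets do not fit.** We claim that there is an absolute constant $C_1$ with the following property. For every stationary $X$, one of the $k'$ scales satisfies

$$\mathbb E\big[\Pr\nolimits_p\{A\text{ does not fit }X\}\big]\ge\xi\triangleq\exp\Big(-2-\frac{2C_1}{\rho k'}\Big). \tag{5}$$

Fix $p$ and a realization of $X$. We construct a family of nonempty sets of symbols, called *witnesses*, such that every set that fits $X$ contains one. Give a witness $B$ the weight $p^{|B|}$, and let $w_p$ be the total weight. Harris's inequality [15] states that decreasing events are positively correlated under a product measure. Hence

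$$\Pr\nolimits_p\{A\text{ does not fit }X\}\ge\prod_B(1-p^{|B|})\ge e^{-2w_p}. \tag{6}$$

We need one counting fact. Call $\lfloor t/\eta\rfloor$ the *cell* of slot $t$. Fix $j$, the value $\lfloor d/\eta\rfloor$, and the cell of $t_a$ for one specified index $a\le j$. By (3), the integers

$$e_i=\lfloor t_{i+1}/\eta\rfloor-\lfloor t_i/\eta\rfloor-\lfloor d/\eta\rfloor,\qquad i<j,$$

satisfy $\sum_i|e_i|\le3j$. So the cells of $t_1,\dots,t_j$ can be chosen in at most $2^j\binom{4j-1}{j-1}\le2^{5j}$ ways. Choosing $u$ of the indices, and a slot in each of their cells, gives at most $2^j\eta^u$ further choices. Consequently, all the $u$-element sets of symbols that can be read from such $t_1,\dots,t_j$ have total weight at most

$$2^{6j}(\eta p)^u=2^{6j-14u}. \tag{7}$$

There are three kinds of witnesses.

*(i) Early slots.* Take $\{X[t]\}$ for $1\le t\le2\eta$. The total weight is at most $2^{-13}$.

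*(ii) Tracks on which no symbol occurs three times.* Take $m/2$ distinct symbols from the track. There are at most $D/\eta$ values of $\lfloor d/\eta\rfloor$ and at most $3D/\eta$ cells for $t_1$. By (7), the total weight is at most $3(D/\eta)^22^{-m}\le3/4$.

*(iii) All other tracks.* Let $j$ be the first index at which some symbol $y$ occurs for the third time. Let $\ell$ be the power of two in $(d/4,d/2]$, and let $b_j$ be the power of two in $[12j,24j)$. The slots $t_1,\dots,t_j$ lie in distinct blocks of $[0,b_j\ell)$, so $y\in U(\ell,b_j,1)$.

If $y\in U(\ell,b_j,j^3)$, take the witness $\{y\}$.

Otherwise, at most one block contains $j^3$ or more occurrences of $y$. So two of its three occurrences on the track, say $t_a<t_{a'}$, lie in blocks that contain fewer than $j^3$. Given $(\ell,j,y)$, there are at most $j^2$ choices of $(a,a')$ and at most $(b_jj^3)^2$ choices of $(t_a,t_{a'})$. By (3),

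$$\Big|d-\frac{t_{a'}-t_a}{a'-a}\Big|\le j\eta,$$

which leaves at most $3j$ values of $\lfloor d/\eta\rfloor$. The $j-3$ slots among $t_1,\dots,t_j$ that do not carry $y$ carry at least $u=\lceil(j-3)/2\rceil$ distinct symbols. Take $u$ of them, together with $y$, as the witness. By (7), the total weight for this $(\ell,j,y)$ is at most

$$p\cdot j^2(24j^4)^2\cdot3j\cdot2^{21-j}\le p\,j^{11}2^{32-j}.$$

Adding the three kinds, with $\ell$ ranging over powers of two, we obtain

$$w_p\le1+p\sum_{\ell\le2/(\rho p)}\ \sum_{j\ge3}\Big(|U(\ell,b_j,j^3)|+j^{11}2^{32-j}\,|U(\ell,b_j,1)|\Big).$$

For fixed $\ell$, the scales $p\le2/(\rho\ell)$ sum to at most $4/(\rho\ell)$. Lemma 4 now gives

$$\sum_p\big(\mathbb E[w_p]-1\big)\le\frac4\rho\sum_{j\ge3}b_j\log b_j\,\big(j^{-3}+j^{11}2^{32-j}\big)\triangleq\frac{C_1}\rho .$$

The series converges because $b_j<24j$. Hence some scale has $\mathbb E[w_p]\le1+C_1/(\rho k')$. Inequality (6) and Jensen's inequality prove (5).

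**Step 3: The network.** For each of the $k'$ scales $p$, draw $n^3$ independent labels from $\Pr_p$. With probability tending to one, the following hold at all these scales.

- Every label has size in $[pn/2,2pn]$. This follows from Chernoff's bound, since $pn\ge n^{0.1}$.
- Every pair of symbols lies in at most a fraction $2p^2$ of the labels. This follows from Chernoff's bound, since $n^3p^2\ge n^{1.2}$.
- For every word $x$ of length $H$, the fraction of labels that do not fit $x$ is at least $\Pr_p\{A\text{ does not fit }x\}-n^{-1/2}$. Indeed, there are at most $n^n$ words, and Hoeffding's inequality bounds each failure probability by $e^{-2n^2}$.

Fix such labels, and give each link of scale $p$ the rate $\rho p/2=1/D$. This set network has $k'n^3\le L$ links, load at most $\rho$, and $\lambda_{\max}/\lambda_{\min}=2^{k'-1}<2^K$.

Take any supporting policy and the scale given by (5). Choose a link of that scale uniformly at random. It fails to fit $X$ with probability at least $\xi-n^{-1/2}$. By Lemma 3, it is served in a non-star slot of $[1,H]$ with probability at most $2Hs^2p^2=O(mn^{-0.4}/\rho)$. Its service slots therefore fail to be regular with probability at least $\xi-n^{-0.3}$.

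The hypothesis gives $2C_1/(\rho k')\le100C_1(\log L)/C$, so $\xi\ge2n^{-0.3}$ when $C$ is large. By (4), some link has

$$J\ge\frac{\xi}{68\,(D/\eta)^2}=\frac{2^{-30}}{68}\,\rho^2\xi .$$

Since $k'\ge k/50$, the proposition follows. ∎

## Appendix C: Proof of Proposition 3

Fix $\varepsilon\in(0,1)$. For $c\ge0$, let $g(c)=\inf_{0<r\le1}(F(r)+cr)$, so that $g(0)=2$. By Lemma 2, $F$ has a supporting line of nonpositive slope at each point of $[\rho,1]$. By continuity and compactness, there is a finite set $\mathcal C\ni0$ such that

$$\max_{c\in\mathcal C}\,\big(g(c)-cr\big)\ge F(r)-\varepsilon\qquad\text{for all }r\in[\rho,1]. \tag{8}$$

Choose powers of two $\delta\le\varepsilon$ and $h$ with $(2c+6)/h\le\varepsilon$ for all $c\in\mathcal C$. Divide $[0,h)$ into $b=h/\delta$ cells of length $\delta$. These parameters stay fixed as $n\to\infty$.

For a finite set $Z\subset[0,h]$, define

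$$\operatorname{cost}_c(Z)=\frac1h\Big(c|Z|+\sum(\text{length})^2\Big),$$

where the sum is over the pieces into which $Z$ cuts $[0,h]$. This sum equals $2\int_0^ha(t)\,dt$, where $a(t)$ is the distance back to $Z\cup\{0\}$. If each point is moved by at most $\delta$ within $[0,h]$, the new function satisfies $a'(t+\delta)\le a(t)+2\delta$. Hence the cost increases by at most $4\delta$.

For a set $O$ of cells, let $\phi_c(O)$ be the least cost of a set of left endpoints of cells in $O$. Then $0\le\phi_c\le h$, and $\phi_c$ is nonincreasing in $O$.

**Step 1: The Poisson value.** Let $O_\Pi$ be the set of cells that meet $\Pi$. We claim that

$$\mathbb E[\phi_c(O_\Pi)]\ge g(c)-5\varepsilon\qquad(c\in\mathcal C). \tag{9}$$

Tile the line by windows of length $h$ with a uniform random offset. In each window, retain one Poisson point from each cell used by a minimizer of $\phi_c$. Also retain the first and last Poisson points of the window. This defines a thinning.

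Each gap of this thinning either lies inside a window or is the gap of $\Pi$ that covers a window boundary. The latter has mean squared length $6$. Therefore $g(c)\le\mathbb E[\phi_c(O_\Pi)]+4\delta+(2c+6)/h$, which gives (9).

**Step 2: A link whose opportunities look Poisson.** Take a supporting policy with finite jitters. All error terms below are uniform over such policies.

For a scale $p$, put $H=h/p$ and $\ell=\delta/p$. Multiplication by $p$ identifies the $b$ blocks of $[0,H)$ with the cells. For any set $A$ of symbols, let $O(A)$ be the set of blocks containing a slot $t$ with $X[t]\in A$. Put $f_c(A)=\mathbb E[\phi_c(O(A))]$, where the expectation is over $X$.

Given $X$, a set drawn from $\Pr_p$ meets $U(\ell,b,1)$ with probability at most $p|U(\ell,b,1)|$. Every other symbol occurs in at most one block. So these other symbols mark the blocks independently, each with probability at most $1-(1-p)^\ell=1-e^{-\delta}+o(1)$. By monotonicity of $\phi_c$,

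$$\mathbb E_p[f_c(A)]\ge\mathbb E[\phi_c(O_\Pi)]-hp\,\mathbb E|U(\ell,b,1)|-o(1). \tag{10}$$

Let $\pi_y=\Pr\{X[0]=y\}$. Adding or removing $y$ changes $f_c$ by at most $\Delta_y=h\min\{1,H\pi_y\}$. The Efron–Stein inequality [15] gives $\operatorname{Var}_p(f_c)\le p\sum_y\Delta_y^2$, that is,

$$\operatorname{Var}_p(f_c)\le h^3\sum_{y:\,\pi_y>0}\pi_y\min\Big\{H\pi_y,\frac1{H\pi_y}\Big\}. \tag{11}$$

As $p$ ranges over the scales, $H$ ranges over distinct powers of two. Hence the right sides of (11) sum to at most $4h^3$. By Lemma 4, the terms $p\,\mathbb E|U(\ell,b,1)|$ sum to at most $h\log b$. There is thus a scale at which both quantities are $O(1/\log n)$, and we fix it. By (9)–(11) and Chebyshev's inequality, with $\Pr_p$-probability $1-o(1)$,

$$f_c(A)\ge g(c)-6\varepsilon\qquad\text{for all }c\in\mathcal C. \tag{12}$$

Let $\nu(A)$ be the probability that link $A$ is served in a non-star slot of $[0,H)$, with $\nu(A)=0$ if $A$ is not a link. Lemma 3 gives $\mathbb E_p[\nu(A)]\le Hs^2p^2=hs^2p=o(1)$. Also, $\Pr_p\{pn\le|A|\le2pn\}\to1/2$. So for large $n$, some link $A$ satisfies (12), $h\nu(A)\le\varepsilon$ and $\lambda_A\ge\rho p$.

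**Step 3: The jitter of this link.** Put $r=\mu_A/p\ge\rho$ and $\Phi=p(2\mathbb E[T_A]+1)$. By (1), $J_A=r\Phi-1$.

Let $Z$ be the set of its service slots in $[0,H)$, multiplied by $p$. Then $\mathbb E|Z|=hr$. The time since the last service, averaged over real times, has mean $\mathbb E[T_A]+1/2$. Hence $\mathbb E[\operatorname{cost}_c(Z)]\le\Phi+cr$.

If all these services occur in star slots, they lie in blocks of $O(A)$, and then $\phi_c(O(A))\le\operatorname{cost}_c(Z)+4\delta$. Consequently,

$$\Phi+cr\ge f_c(A)-4\delta-h\nu(A)\ge g(c)-11\varepsilon\qquad(c\in\mathcal C).$$

If $r\le1$, then (8) gives $\Phi\ge F(r)-12\varepsilon$, so $J_A\ge V(\rho)-12\varepsilon$. If $r>1$, then $c=0$ gives $J_A\ge\Phi-1\ge1-11\varepsilon\ge V(\rho)-11\varepsilon$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎
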